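\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{tablex}[theorem]{Table}
\def\N{\mathbb N}
\def\NN{\mathcal N}
\def\M{\mathcal M}
\def\B{\mathcal B}
\def\Sg{\mathbf\Sigma}
\def\Pg{\mathbf\Pi}
\def\Dg{\mathbf\Delta}
\def\Ug{\mathbf U}
\def\Sep{\mathrm{Sep}}
\def\Part{\mathrm{Part}}
\def\eps{\varepsilon}
\def\geqm{\stackrel{\times}{\geq}}

\begin{document}

\title{\sc On the Uniqueness of Solomonoff's Prior\\
among Borel Computability Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Solomonoff induction rests on the fact that one enumerable
semimeasure dominates all others. Hutter showed that the recursive,
the estimable and the approximable semimeasures have no such element,
and asked what makes enumerability special. We answer this for all
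pointwise Borel computability concepts. In such a concept a program
prints an infinite sequence for each question ``is $\rho(x)>q$?'', and
a fixed Borel set $C$ says which sequences mean yes. Relative to every
sufficiently strong oracle, the $C$-computable semimeasures on binary
strings have a universal element if and only if $C$ is
$\Sg^0_\alpha$-complete for a countable ordinal $\alpha$. Up to a
constant factor, that element is Solomonoff's prior relative to an
iterated jump. Under the same proviso on the oracle, no concept has a
universal probability measure, and we decide for every pair of
concepts whether a semimeasure of the first kind dominates, or merely
predicts with probability 1, all measures of the second kind. Whenever
a concept can predict all its own measures, a relativized Solomonoff
prior belonging to it already does so. For the finite levels of the
Ershov hierarchy no oracle is needed.
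\end{abstract}

\section{Introduction}

A Bayesian theory of induction needs a class of environments and a
prior that learns all of them. Any countable class has such a prior,
namely a mixture of its members, but the mixture is usually harder to
compute than the members are. The theory of Solomonoff and Levin
\cite{Sol78,ZL70} avoids this. Its prior $M$ is an enumerable
semimeasure and dominates every enumerable semimeasure.

Hutter \cite{Hut03,Hut06} asked why this particular class should be
used, and whether there are natural larger ones. He compared four
computability concepts: recursive, estimable, enumerable and
approximable. They give seven classes of (semi)measures, and he
determined which class contains an element dominating which other.
Only the enumerable semimeasures dominate themselves. Four concepts
are a small sample, however. One may let an approximation change its
mind twice, or as often as an ordinal counter permits, or let it choose
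between lower and upper limits. There are uncountably many such
concepts, and any of them might carry its own theory of universal
induction.

We show that none yields a new one. We consider all concepts in which
the answer to each question ``is $\rho(x)>q$?'' is a fixed Borel
property of the output of a program. Relative to all sufficiently
strong oracles we prove:
\begin{itemize}
\item A concept has a universal semimeasure exactly when it is
enumerability in an iterated jump of the oracle. No concept has a
universal measure (Theorem~\ref{thUnique}).
\item One class dominates another for only two reasons. Either a
relativized $M$ does it, or the first concept can evaluate all finite
truth tables over the second (Theorem~\ref{thDom}). This extends the
semimeasure rows of Hutter's table to all pairs of Borel concepts.
\item Asking only for posterior convergence admits slightly more
environments, and $M$ predicts those as well (Theorem~\ref{thConv}).
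\end{itemize}
The usual diagonal argument, which goes back to Putnam \cite{Put63},
cannot prove this. It asks $n$ questions about $\rho$ to produce $n$
bits on which $\rho$ fails, while a concept need not even be closed
under negating one answer. We first give a normal form for concepts up
to Boolean combinations. In it every answer keeps a default value
until, possibly, a single commitment is made. We then diagonalize only
at strings whose number of commitments is extremal.

Earlier work treats particular classes. Leike and Hutter \cite{LH18}
locate $M$ and its variants in the arithmetical hierarchy. Sterkenburg
\cite{Ste19} applies Putnam's argument to semicomputable conditional
probabilities. The oracles that compute a measure dominating $M$ are
those of PA degree \cite{FSY11,GMN}. Schmidhuber \cite{Sch02} found a
universal element among the cumulatively enumerable semimeasures. There
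enumerability is imposed on sums along the lexicographic order, so that
class is not defined pointwise and lies outside our classification. The
view that natural computability notions are those that relativize, and
should be compared on a cone of oracles, comes from work on Martin's
conjecture. We use it in the many-one form of Kihara and Montalb\'an
\cite{KM18}.

\paragraph{Contents.}
Section~\ref{secCC} defines computability concepts, and
Section~\ref{secNF} proves the normal form. Section~\ref{secM} shows
that $M$ reaches somewhat beyond the enumerable semimeasures.
Sections~\ref{secUSM} and~\ref{secConv} state the results on dominance
and on convergence and prove the existence claims.
Section~\ref{secNo} proves the non-existence claims.
Section~\ref{secConc} concludes.

\paragraph{Notation.}
Strings $x,y$ and sequences $\omega$ are binary, $\ell(x)$ is the
length of $x$, $\epsilon$ is the empty string, and $\omega_{1:n}$ and
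$\omega_{<n}$ are the prefixes of length $n$ and $n-1$. The set of
sequences extending $x$ is $[x]$, and $\lambda$ is the uniform measure.
We write $\NN=\N^\N$, and $Y^c$ for the complement of $Y\subseteq\NN$.
The Borel classes of $\NN$ are $\Sg_\alpha,\Pg_\alpha,\Dg_\alpha$, where
$\alpha\geq1$ is a countable ordinal and the superscript $0$ is
dropped. Every $\Sg_\alpha$ set is a countable disjoint union of
$\Dg_\alpha$ sets. The class $\Ug_\alpha$ consists of the unions of one
$\Sg_\alpha$ set and one $\Pg_\alpha$ set. Finite objects are
identified with natural numbers.

\section{Computability Concepts}\label{secCC}

The concepts in \cite{Hut03} consist of a recursive approximation and
a rule for reading it. We allow any Borel rule.

\begin{definition}[Computability concepts]
A {\em concept} is a Borel set $C\subseteq\NN$ other than $\emptyset$
and $\NN$. Fix an oracle $A\in\NN$.
\begin{itemize}
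\item $S\subseteq\N$ is {\em $C$-definable} if there is a total
$A$-recursive $\phi$ such that $i\in S$ iff
$(\phi(i,0),\phi(i,1),\dots)\in C$.
\item A {\em cut} of $f:\{0,1\}^*\to\mathbb R$ is a set of pairs
$(x,q)$, $q$ rational, containing all pairs with $q<f(x)$ and none with
$q>f(x)$.
\item $f$ is {\em $C$-computable} if it has a $C$-definable cut. It is
{\em two-sided} $C$-computable if $f$ and $-f$ are $C$-computable.
\end{itemize}
A statement holds {\em for strong $A$} if there is an $A_0$ such that
it holds for every $A$ that computes $A_0$.
\end{definition}

The rule ``some entry is nonzero'' gives the enumerable functions, its
complement gives the co-enumerable ones, and its two-sided version
gives the estimable ones. The two-sided version of ``almost all entries
are zero'' gives the approximable functions. The levels of the Ershov
hierarchy \cite{Ers68} and of the arithmetical hierarchy are further
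examples. The oracle cannot be dispensed with for arbitrary $C$, since
without it only the countably many recursive points of $\NN$ would
matter. Countably many statements that hold for strong $A$ hold
simultaneously for strong $A$. In our theorems $A_0$ depends only on
the concepts involved.

A {\em pointclass} is a family of Borel subsets of $\NN$ closed under
continuous preimages. Let $\Gamma_Y$ be the pointclass of continuous
preimages of $Y$. Thus $Y$ is $\Sg_\alpha$-complete iff
$\Gamma_Y=\Sg_\alpha$. For a pointclass $\Gamma$, let $\check\Gamma$
consist of the complements of its members and $\Gamma^*$ of their
finite Boolean combinations. We call $\Gamma$ {\em Boolean} if
$\Gamma^*=\Gamma$. Besides Borel determinacy we use three classical
facts.
\begin{itemize}
\item[(W)] For Borel $Y,Z$, either $Y\in\Gamma_Z$ or $Z^c\in\Gamma_Y$.
Hence $\Gamma\not\subseteq\Lambda$ implies
$\check\Lambda\subseteq\Gamma$ for pointclasses $\Gamma,\Lambda$
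(Wadge; \cite[Th.21.14]{Kec95}).
\item[(K)] Any countably many $\Dg_\beta$ sets are clopen in some finer
Polish topology on $\NN$ all of whose open sets are in $\Sg_\beta$
(Kuratowski; \cite[Th.22.18]{Kec95}).
\item[(S)] If $Y$ is Borel and $Y^c\in\Gamma_Y$, then every $z\in\NN$
has a prefix $s$ such that $Y$ is not a continuous preimage of
$\{w:sw\in Y\}$ (Steel and Van Wesep; \cite{VW78}).
\end{itemize}

For a concept $D$ put $D^+:=D$ if $\Gamma_D$ is not Boolean, and
\[
 D^+:=\{0^nkz: n\geq0,\ k\geq1,\ z\in D\}
 \quad\mbox{if $\Gamma_D$ is Boolean.}
\]
The second rule lets a program wait before it starts, with answer no if
it waits forever. It turns decidability into enumerability, for
instance. In this case (S), applied at $z=000\dots$, gives
$(D^+)^c\notin\Gamma_{D^+}$.

The next three lemmas translate between pointclasses and programs.

\begin{lemma}[Transfer]\label{lemTransfer}
Let $E_{e,i}\in\Gamma_C$ for $e,i\in\N$. For strong $A$, the set
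$\{i:z\in E_{e,i}\}$ is $C$-definable for every $e$ and every
$A$-recursive $z$. If $D\in\Gamma_C$, then for strong $A$ every
$D$-definable set is $C$-definable.
\end{lemma}

\begin{proof}
Let $A_0$ code the countably many continuous reductions to $C$, and
apply them to $z$ or to the sequences $\phi(i,\cdot)$.
\end{proof}

For strong $A$ the $C$-definable sets also include the recursive sets
and are closed under recursive case distinctions.

\begin{lemma}[Listing]\label{lemList}
Let $Y$ be Borel with $Y^c\notin\Gamma_Y$. There are
$E_{e,i}\in\Gamma_Y$ such that, for every $A$, every $Y$-definable set
equals $\{i:A\in E_{e,i}\}$ for some $e$.
\end{lemma}

\begin{proof}
Two players alternate. The first plays numbers, forming $w\in\NN$. The
second plays numbers or passes. She wins if her numbers form an
infinite sequence $v$ and exactly one of $w,v$ lies in $Y$. A winning
strategy for her would give $Y^c\in\Gamma_Y$, so the first player has
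one. It is a continuous map $\tau$, defined on all sequences $\hat v$
of numbers and passes, such that $\tau(\hat v)\in Y$ iff $v\in Y$
whenever deleting the passes leaves an infinite $v$.

Let $\hat v_{e,i}(A)$ record the attempt of program $e$ with oracle $A$
to compute $\phi(i,0),\phi(i,1),\dots$, with a pass at each step that
yields no new value. This is continuous in $A$. Put
$E_{e,i}=\{A:\tau(\hat v_{e,i}(A))\in Y\}$.
\end{proof}

\begin{lemma}[Iterated jumps]\label{lemJump}
For each $\alpha$ there is a map $A\mapsto J_\alpha(A)$ such that
\begin{itemize}
\item[$i)$] $\{A:\mbox{program $e$ enumerates $i$ with oracle }
J_\alpha(A)\}\in\Sg_\alpha$ for all $e,i$;
\item[$ii)$] if $Z\in\Sg_\alpha$, then for strong $A$ every
$Z$-definable set is r.e.\ in $J_\alpha(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
For finite $\alpha=n$ take the Turing jump $A^{(n-1)}$, so $J_1(A)=A$.
For infinite $\alpha$ apply Lemma~\ref{lemList} to a
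$\Sg_\alpha$-complete $Y$. Write $E_{e,i}=\bigcup_sE_{e,i,s}$ with
$E_{e,i,s}\in\Dg_\alpha$, and put
$J_\alpha(A)=\{(e,i,s):A\in E_{e,i,s}\}$. The set in $(i)$ is a
countable union of Boolean combinations of $\Dg_\alpha$ sets. For
$(ii)$, $Z$-definable sets are $Y$-definable by
Lemma~\ref{lemTransfer}, hence r.e.\ in $J_\alpha(A)$.
\end{proof}

We use the following consequences without further mention, for strong
$A$ and relative to $J_\alpha(A)$. If $C$ lies in $\Sg_\alpha$,
$\Pg_\alpha$, $\Ug_\alpha$ or $\Sg_\alpha^*$, then every $C$-definable
set is, respectively, r.e., co-r.e., a union of an r.e.\ and a co-r.e.\
set, or a Boolean combination of r.e.\ sets. If $\Gamma_C$ contains
$\Sg_\alpha$, $\Pg_\alpha$ or $\check\Ug_\alpha$, then, respectively,
every r.e.\ set, every co-r.e.\ set, or every difference of r.e.\ sets
is $C$-definable. The latter is Lemma~\ref{lemTransfer} with $z=A$.

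\section{A Normal Form for Concepts}\label{secNF}

For a Boolean pointclass $\B$, let $\Sep_\alpha(\B)$ be the pointclass
of the sets
\begin{equation}\label{eqSep}
 \bigcup_{s\in\N}(U_s\cap Z_s),\qquad
 U_s\in\Dg_\alpha\mbox{ pairwise disjoint},\quad Z_s\in\B.
\end{equation}
Let $\Part_\alpha(\B)$ consist of those for which the $U_s$ cover
$\NN$. We read (\ref{eqSep}) as a procedure. The answer at $z$ is no by
default. If $z\in U_s$, then at time $s$ the procedure commits to the
answer given by $Z_s$. These operations come from the analysis of Borel
sets by Wadge \cite{Wad83} and Louveau \cite{Lou83}. The next theorem
belongs to that theory, and we prove it directly in the form we need.

\begin{theorem}[Normal form]\label{thNF}
For every concept $D$ there are $\alpha$ and a Boolean pointclass $\B$
such that, with $\Lambda:=\Sep_\alpha(\B)$,
\begin{itemize}
\item[$i)$] $\Gamma_{D^+}^*=\Lambda^*=\Gamma_Y^*$ for some $Y$ with
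$Y^c\notin\Gamma_Y$;
\item[$ii)$] $\Lambda\subseteq\Gamma_D$, or
$\check\Lambda\subseteq\Gamma_D$, or else $\alpha=1$ and
$\B=\Gamma_D$;
\item[$iii)$] $\Lambda=\Sg_\alpha$ or $\Pg_\alpha\subseteq\B$.
\end{itemize}
\end{theorem}

The proof needs a closure property of Hausdorff--Kuratowski type.

\begin{lemma}[Closure under partitions]\label{lemPart}
Let $\alpha>1$ and let $\B$ be a nonempty Boolean pointclass with
$\Sep_\beta(\B)=\B$ for all $\beta<\alpha$. Then $\Part_\alpha(\B)=\B$.
\end{lemma}

\begin{proof}
Note that $\Sg_\beta\subseteq\B$ for $\beta<\alpha$. Let
$S\in\Part_\alpha(\B)$, with pieces $U_s$. Call $W\in\B$ {\em good} if
$S\cap W\in\B$, and {\em bad} otherwise. A member of $\B$ is good if it
is contained in some $U_s$, or in a finite union of good sets. For
fixed $\beta<\alpha$, a countable union of good $\Sg_\beta$ sets is
good: split it into disjoint good $\Dg_\beta$ sets and use
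$\Sep_\beta(\B)=\B$. We must show that $\NN$ is good.

Let $\alpha=\beta+1$. Decomposing the $U_s$, cover $\NN$ by good
$\Pg_\beta$ sets $F_0,F_1,\dots$. By (K) they are all closed in a
Polish topology contained in $\Sg_\beta$. In this topology let $W$ be
the union of all good open sets. Countably many of them suffice, so $W$
is good. If $W\neq\NN$, the Baire category theorem in $W^c$ gives an
open $V\not\subseteq W$ with $V\subseteq W\cup F_k$ for some $k$. Then
$V$ is good, a contradiction.

Let $\alpha$ be a limit. Cover $\NN$ by good sets
$F_k\in\Dg_{\beta_k}$, with $\beta_0\leq\beta_1\leq\dots<\alpha$. By
(K) choose a finer Polish topology contained in $\Sg_{\beta_k}$ in
which $F_k$ is open, and a complete metric $d_k$ for it. Suppose
$W_{-1}:=\NN$ is bad. Given a bad $W_{k-1}\in\Dg_{\beta_k}$, the set
$W_{k-1}\setminus F_k$ is bad. It is a countable union of
$\Dg_{\beta_k}$ sets of diameter at most $2^{-k}$ in each of
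$d_0,\dots,d_k$. One of these is bad; call it $W_k$. Choose
$z_k\in W_k$. This sequence converges in every $d_i$, and the limits
agree because all the topologies refine the usual one. Since
$z_k\notin F_i$ for $k\geq i$, the limit lies in no $F_i$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thNF}]
Continuous reductions can be glued along a clopen partition, so
$\Gamma_D$ is closed under definition by cases on such a partition.

Suppose $\Gamma_D$ is Boolean. Take $\B=\Gamma_D$, $\alpha=1$ and
$Y=D^+$. Clearly $D^+\in\Lambda$. A set (\ref{eqSep}) reduces to $D^+$
by printing zeros until the $U_s$ containing the argument is found,
then printing 1, and then running a reduction of $Z_s$ to $D$. So
$\Lambda=\Gamma_{D^+}$, and $(i)$ and $(ii)$ hold. Also
$\Part_1(\B)=\B$.

Suppose $\Gamma_D$ is not Boolean, and put
\[
 \B:=\{Z\mbox{ Borel}: D\notin\Gamma_Z^*\}.
\]
Then $\emptyset\in\B$ and $D\notin\B$, and $Z\in\B$ implies
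$\Gamma_Z^*\subseteq\B$. By (W) the classes $\Gamma_Z^*$ are linearly
ordered by inclusion, so $\B$ is a Boolean pointclass. By (W) again,
$\B\subseteq\Gamma_D$. Thus $\Part_1(\B)$ is a Boolean pointclass
contained in $\Gamma_D$. If it had a member outside $\B$, it would
contain $D$ and equal $\Gamma_D$, which is not Boolean. Hence
$\Part_1(\B)=\B$.

Let $\alpha$ be least with $\Lambda=\Sep_\alpha(\B)\neq\B$. It exists
because $D$ is Borel. By the above and Lemma~\ref{lemPart},
$\Part_\alpha(\B)=\B$. If both $S$ and $S^c$ have the form
(\ref{eqSep}), then the two families of pieces together cover $\NN$,
and on each piece $S$ agrees with a member of $\B$. Making the pieces
disjoint gives $S\in\Part_\alpha(\B)$. Therefore
$\Lambda\cap\check\Lambda=\B$. In particular $D$ lies outside $\Lambda$
or outside $\check\Lambda$, and (W) gives $(ii)$. Any
$Y\in\Lambda\setminus\B$ satisfies $Y^c\notin\Gamma_Y$ and
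$D\in\Gamma_Y^*\subseteq\Lambda^*\subseteq\Gamma_D^*$, which gives
$(i)$.

In both cases $\Dg_\alpha\subseteq\Part_\alpha(\B)=\B$. If
$\B\subseteq\Sg_\alpha$, then $\B=\Dg_\alpha$ and $\Lambda=\Sg_\alpha$.
Otherwise $\Pg_\alpha\subseteq\B$ by (W). This is $(iii)$.
\end{proof}

Part $(iii)$ is where enumerability separates from the rest. In the
second alternative, a procedure that has committed can also ask whether
another procedure will {\em never} commit. Section~\ref{secNo} turns
this ability into a diagonal argument.

\section{The Universal Prior $M$}\label{secM}

\begin{definition}[Dominance and prediction]
A {\em semimeasure} is a function $\rho\geq0$ on binary strings with
$\rho(\epsilon)\leq1$ and $\rho(x0)+\rho(x1)\leq\rho(x)$. It is a
{\em measure} if these are equalities. Put $\rho(a|x)=\rho(xa)/\rho(x)$.
\begin{itemize}
\item $\rho$ {\em dominates} $\nu$ if $\rho\geq w\nu$ for a constant
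$w>0$.
\item $\rho$ {\em predicts} a measure $\mu$ if, with $\mu$-probability
1, $\rho(\omega_{1:t})>0$ for all $t$ and
$\rho(a|\omega_{<t})-\mu(a|\omega_{<t})\to0$ for both $a$.
\item A sequence $\omega$ {\em defeats} $\rho$ if
$\rho(\omega_{1:n})\leq n^22^{-n}$ for infinitely many $n$.
\end{itemize}
\end{definition}

If $\rho$ predicts the point mass $\delta_\omega$, then
$\rho(\omega_{1:n})=2^{-o(n)}$. So a semimeasure defeated by $\omega$
neither predicts nor dominates $\delta_\omega$. In the other direction
we have the standard criterion, a form of merging of opinions
\cite{BD62}.

\begin{lemma}[Criterion for prediction]\label{lemPred}
If $\limsup_n\rho(\omega_{1:n})/\mu(\omega_{1:n})>0$ with
$\mu$-probability 1, then $\rho$ predicts $\mu$. In particular,
dominance implies prediction.
\end{lemma}

\begin{proof}
The quotient is a nonnegative $\mu$-supermartingale, so it almost
surely has a finite limit, which by assumption is positive. Hence
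$r_t:=\rho(\omega_t|\omega_{<t})/\mu(\omega_t|\omega_{<t})\to1$. By the
conditional Borel--Cantelli lemma, the probability of $r_t<1-\eps$
given $\omega_{<t}$ tends to zero almost surely. So eventually
$\rho(a|\omega_{<t})\geq\mu(a|\omega_{<t})-\eps$ for both $a$. The
matching upper bounds follow from
$\rho(0|\omega_{<t})+\rho(1|\omega_{<t})\leq1$.
\end{proof}

By Levin's theorem \cite{ZL70} there is an enumerable semimeasure $M$
that dominates all enumerable semimeasures. We write $M^J$ for its
relativization to an oracle $J$. All results that we state without an
oracle relativize. The prior $M$ handles more than it was built for.

\begin{theorem}[$M$ beyond enumerability]\label{thM}
\mbox{}
\begin{itemize}
\item[$i)$] $M$ dominates every co-enumerable semimeasure.
\item[$ii)$] $M$ predicts every measure that has a cut $E\cup F$ with
$E$ r.e.\ and $F$ co-r.e.
\end{itemize}
\end{theorem}

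\begin{proof}
Let $\nu$ be a semimeasure with such a cut, where $E=\emptyset$ in case
$(i)$. For $\ell(x)=n$ let $V(x)$ be the largest multiple $q\in[0,1]$
of $8^{-n}$ with $q=0$ or $(x,q)\in F$. Let $L(x)$ be the supremum of
$0$ and all $q$ with $(x,q)\in E$. Then $V,L\leq\nu$. Call $x$
{\em regular} if $V(x)\geq\nu(x)-2\cdot8^{-n}$.

Suppose $x$ is not regular. Then $\nu(x)>2\cdot8^{-n}$, and the largest
multiple $q<\nu(x)$ of $8^{-n}$ has $(x,q)\notin F$. So $(x,q)\in E$
and $L(x)\geq\nu(x)/2$. Let $\bar L(x)$ be the supremum of
$\sum_{y\in T}L(y)$ over finite prefix-free sets $T$ of extensions of
$x$. This is an enumerable semimeasure with $L\leq\bar L\leq\nu$. Hence
there is $w>0$ with $M(x)\geq w\nu(x)$ for all non-regular $x$.

Now put $W(x)=V(x)+4\cdot8^{-n}$. It has recursive approximations
$W_s(x)\in[W(x),5]$ that eventually equal $W(x)$. For regular $x$,
\[
 W(x0)+W(x1)\leq\nu(x)+8^{-n}\leq W(x).
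\]
Given a string $y$, assign the value $\nu_y=5$ to $y$ and its prefixes.
When a value has been assigned to an extension $x$ of $y$, possibly $y$
itself, search for $s$ with $W_s(x0)+W_s(x1)\leq\nu_y(x)$. If it is
found, assign $\nu_y(xa)=W_s(xa)$ for both $a$. Unassigned values are
$0$. Then $\nu_y/5$ is an enumerable semimeasure. Assigned values are
at least $W$, so the search succeeds at every regular $x$ that it
reaches. If $\omega$ extends $y$ and its prefixes from $y$ on are
regular, then $\nu_y\geq\nu$ along $\omega$.

In case $(i)$ all strings are regular, so $\nu_\epsilon\geq\nu$. In
case $(ii)$ every $\omega$ has infinitely many non-regular prefixes or
only finitely many. Either way $\limsup M/\nu>0$ along $\omega$,
provided $\nu$ is positive along it, and Lemma~\ref{lemPred} applies.
\end{proof}

\section{Universal (Semi)Measures}\label{secUSM}

Let $\M_C^{semi}$ and $\M_C^{msr}$ be the classes of $C$-computable
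semimeasures and measures, relative to $A$. As in \cite{Hut03},
$\M_1\geqm\M_2$ means that one member of $\M_1$ dominates all members
of $\M_2$. A class $\M$ has a {\em universal element} if $\M\geqm\M$.

\begin{theorem}[Uniqueness of the universal prior]\label{thUnique}
Let $C$ be a concept. For strong $A$:
\begin{itemize}
\item[$i)$] $\M_C^{semi}$ has a universal element iff
$\Gamma_C=\Sg_\alpha$ for some $\alpha$. In that case it is the class
of semimeasures enumerable in $J_\alpha(A)$, and its universal elements
agree with $M^{J_\alpha(A)}$ up to constant factors.
\item[$ii)$] $\M_C^{msr}$ has no universal element.
\item[$iii)$] No two-sided $C$-computable semimeasure dominates all
two-sided $C$-computable measures.
\end{itemize}
\end{theorem}

Part $(i)$ is the diagonal of a table with a row and a column for every
concept. The table is governed by the {\em truth-table condition}
\begin{equation}\tag{T}
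 \Gamma_{D^+}^*\subseteq\Gamma_C.
\end{equation}

\begin{theorem}[Dominance between concepts]\label{thDom}
Let $C,D$ be concepts. For strong $A$ the following are equivalent:
\begin{itemize}
\item[$a)$] $\M_C^{semi}\geqm\M_D^{semi}$;
\item[$b)$] $\M_C^{semi}\geqm\M_D^{msr}$;
\item[$c)$] {\rm(T)} holds, or there is an $\alpha$ such that
$\Sg_\alpha\subseteq\Gamma_C$ and $D$ lies in $\Sg_\alpha$ or in
$\Pg_\alpha$.
\end{itemize}
Under {\rm(T)} the dominating element can be chosen to be a measure.
\end{theorem}

The implication $(a)\Rightarrow(b)$ is trivial. We prove
$(c)\Rightarrow(a)$ now, and $(b)\Rightarrow(c)$ and
Theorem~\ref{thUnique} in Section~\ref{secNo}. The following lemma is a
finite-precision version of Solomonoff's normalization \cite{Sol78}.

\begin{lemma}[Truth-table mixture]\label{lemMix}
For any sets of pairs $S_1,S_2,\dots$ there is a measure $\rho$
dominating every semimeasure that has some $S_e$ as a cut. The value
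$\rho(x)$ is a rational number, computed by a fixed algorithm from
finitely many questions ``$(y,q)\in S_e$?'' that depend only on $x$.
\end{lemma}

\begin{proof}
For $\ell(x)=n$ let $u_e(x)$ be $2\cdot8^{-n}$ plus the largest
multiple $q\in[0,1]$ of $8^{-n}$ with $q=0$ or $(x,q)\in S_e$. Define a
measure $\rho_e$ by $\rho_e(a|x)=\frac12$ for $\ell(x)<e$ and
$\rho_e(a|x)=u_e(xa)/(u_e(x0)+u_e(x1))$ otherwise. If $S_e$ is a cut of
a semimeasure $\nu$, then
\[
 u_e(x0)+u_e(x1)\leq\nu(x)+8^{-n}\leq u_e(x)\leq3.
\]
Telescoping gives $\rho_e\geq2^{-e}\nu/3$. Put
$\rho=\sum_{e\geq1}2^{-e}\rho_e$. Since $\rho_e(x)=2^{-\ell(x)}$ for
$e\geq\ell(x)$, only finitely many questions affect $\rho(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thDom}, $(c)\Rightarrow(a)$]
Assume (T), and take $Y$ from Theorem~\ref{thNF}. Since
$D\in\Gamma_Y^*$, for strong $A$ every $D$-definable set is a Boolean
combination of $Y$-definable sets. By Lemma~\ref{lemList} all such
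combinations occur in a list $S_e=\{i:A\in E_{e,i}\}$ with
$E_{e,i}\in\Gamma_Y^*$. Let $\rho^A$ be the measure that
Lemma~\ref{lemMix} assigns to this list. Each set
$\{A:q<\rho^A(x)\}$ is in $\Gamma_Y^*\subseteq\Gamma_C$, so $\rho^A$ is
$C$-computable by Lemma~\ref{lemTransfer}.

Under the other alternative, $M^{J_\alpha(A)}$ is $C$-computable. Every
$D$-computable semimeasure is enumerable or co-enumerable in
$J_\alpha(A)$, hence dominated by Levin's theorem or by
Theorem~\ref{thM}$(i)$.
\end{proof}

\section{Posterior Convergence}\label{secConv}

For induction, dominance is only a means to convergence. A class
without a universal element could still contain a good predictor, so we
also classify the weaker property.

\begin{theorem}[Prediction between concepts]\label{thConv}
Let $C,D$ be concepts. For strong $A$, some $\rho\in\M_C^{semi}$
predicts all $\mu\in\M_D^{msr}$ iff {\rm(T)} holds or there is an
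$\alpha$ with $\Sg_\alpha\subseteq\Gamma_C$ and $D\in\Ug_\alpha$.

In particular, for strong $A$, some member of $\M_C^{semi}$ predicts
all of $\M_C^{msr}$ iff
$\Sg_\alpha\subseteq\Gamma_C\subseteq\Ug_\alpha$ for some $\alpha$, and
then $M^{J_\alpha(A)}$ is such a member.
\end{theorem}

Sufficiency follows from Theorem~\ref{thDom} and Lemma~\ref{lemPred}
under (T), and from Theorem~\ref{thM}$(ii)$ under the other
alternative. The proof of necessity shows more: when the condition
fails, every $\rho\in\M_C^{semi}$ is defeated by a sequence $\omega$
with $\delta_\omega\in\M_D^{msr}$. On infinitely many prefixes of this
deterministic environment, $\rho$ saves at most $2\log_2n$ bits over a
fair coin.

\begin{tablex}[The first levels, without an oracle]\label{tab}
Rows give the type of cut allowed for the semimeasure $\rho$, and
columns the type allowed for the environments. The entry ``dom'' means
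that some $\rho$ dominates all semimeasures of the column. The entry
``pred'' means that some $\rho$ predicts all its measures but none
dominates them all. The entry ``no'' means that no $\rho$ predicts them
all.
\begin{center}\rm\small
\begin{tabular}{|l||c|c|c|c|c|}\hline
 & co-r.e. & r.e. & r.e.$\,\cup\,$co-r.e. & r.e.$\,\cap\,$co-r.e.
 & Boolean\\\hline\hline
co-r.e.               & no  & no  & no   & no  & no \\\hline
r.e.                  & dom & dom & pred & no  & no \\\hline
r.e.$\,\cup\,$co-r.e. & dom & dom & pred & no  & no \\\hline
r.e.$\,\cap\,$co-r.e. & dom & dom & pred & no  & no \\\hline
Boolean               & dom & dom & pred & no  & no \\\hline
truth-table           & dom & dom & dom  & dom & dom\\\hline
\end{tabular}
\end{center}
Here ``Boolean'' means a finite Boolean combination of r.e.\ sets, and
``truth-table'' means truth-table reducible to the halting problem.
\end{tablex}

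The positive entries follow from Levin's theorem, Theorem~\ref{thM} and
Lemma~\ref{lemMix}. The negative ones follow from
Lemmas~\ref{lemMeasure} and~\ref{lemSeq} below.

\section{Non-Existence of Universal Priors}\label{secNo}

We begin with Boolean combinations of r.e.\ sets. Fixing the largest
number of mind changes that occurs often is a standard device for such
sets. The two constructions below use different meanings of ``often''.

\begin{lemma}[An undominated measure]\label{lemMeasure}
Let $\rho$ be a semimeasure with a cut that is a Boolean combination of
r.e.\ sets. Then $\rho$ fails to dominate some measure $\mu$ of the
following form: each $\mu(x)$ is a rational number times the indicator
of an r.e.\ or a co-r.e.\ condition, where the number, the condition
and its type are recursive in $x$.
\end{lemma}

\begin{proof}
Let the cut be built from r.e.\ sets $R_1,\dots,R_m$. The strings
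$y_{k,j}=0^k10^j1$ form a prefix-free set. So for fixed $k$, at most
$4^k$ of the pairs $(y_{k,j},4^{-k})$ are in the cut. Let $c(k,j)$
count the $R_l$ containing this pair, and let $c_s(k,j)$ be the count
at stage $s$ of the enumeration.

Let $d$ be the largest number such that, for all $k$ from some $k_0$
on, infinitely many $j$ have $c(k,j)\geq d$. For each $k\geq k_0$
compute $j_0<j_1<\dots$ and $s_0<s_1<\dots$ with
$c_{s_n}(k,j_n)\geq d$. Call $j_n$ a {\em candidate} for $k$ if its
pair appears to be outside the cut at stage $s_n$, and every earlier
candidate $j$ has $c_{s_n}(k,j)>d$. Being a candidate is decidable, so
\[
 B:=\{(k,j): k\geq k_0,\ j\mbox{ is a candidate for }k,\ c(k,j)=d\}
\]
is co-r.e. It has at most one element for each $k$. If $(k,j)\in B$,
the status of its pair never changes after $j$ becomes a candidate, so
$\rho(y_{k,j})\leq4^{-k}$.

By maximality of $d$, there are infinitely many $k\geq k_0$ for which
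only finitely many $j$ have $c(k,j)>d$. Suppose $B$ has no element for
such a $k$. Then there are finitely many candidates, and all their
counts exceed $d$ by some stage. For all large $n$ we have
$c(k,j_n)=d$ and the pair of $j_n$ is outside the cut. So $j_n$ is a
candidate, a contradiction.

Give mass $2^{-k-1}$ to $y_{k,j}000\dots$ if $(k,j)\in B$, and to
$0^k1000\dots$ if there is no such $j$. The resulting measure has
$\mu(y_{k,j})=2^{-k-1}$ on $B$, so $\rho$ does not dominate it. We have
$\mu(0^k)=2^{-k}$. The value $\mu(0^k10^j)$ is $2^{-k-1}$ or $0$
according to the r.e.\ condition that $(k,j')\notin B$ for all $j'<j$.
The value $\mu(y_{k,j}0^n)$ is $2^{-k-1}$ or $0$ according to the
co-r.e.\ condition $(k,j)\in B$. All other values are $0$.
\end{proof}

The second construction has no computability assumptions. Fix a cut of
a semimeasure $\rho$. Call $x$ of length $n\geq1$ {\em heavy} if
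$(x,n^22^{-n})$ is in the cut, and {\em light} otherwise. The heavy
strings of length $n$ cover $\lambda$-measure at most $n^{-2}$, and a
sequence with infinitely many light prefixes defeats $\rho$.

A {\em schedule} attaches $m$ bits to every nonempty string. Each bit
is $0$ by default and may be {\em set} once, at a finite time, to $0$
or to $1$. A fixed Boolean function of the final bits of $x$ tells
whether $x$ is heavy. Applied to the bits at time $t$, it tells whether
$x$ {\em looks} heavy or light at time $t$. Let $c_t(x)$ be the number
of bits of $x$ set by time $t$, and $c(x)=\lim_tc_t(x)$.

For {\em parameters} $d\geq0$, $n_0\geq1$ and rational $\delta>0$
define the following objects. For $j\geq0$ let $t_j$ be the least $t$
such that the strings in
\[
 T_j(t):=\{x: n_0+j\leq\ell(x)\leq t,\ c_t(x)\geq d\}
\]
cover measure at least $1-\delta2^{-j-1}$. Let $K_j$ be the clopen set
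covered by those $x\in T_j(t_j)$ that look light at time $t_j$. Put
\[
 P:=\{\omega: c(\omega_{1:n})\leq d\mbox{ for all }n\geq n_0\},\qquad
 Q_k:=P\cap\bigcap_{j<k}K_j,\qquad Q:=\bigcap_kQ_k .
\]

\begin{lemma}[A closed set of defeating sequences]\label{lemQ}
For every schedule there are parameters such that all $t_j$ exist,
every element of the closed set $Q$ defeats $\rho$,
$\lambda(Q)\geq\delta$, and
\[
 \lambda(Q_k\setminus Q)\leq\eps_k:=\delta2^{-k}+\sum_{n\geq n_0+k}n^{-2}
 \quad\mbox{for all }k.
\]
\end{lemma}

\begin{proof}
Let $G_d$ be the set of sequences with infinitely many prefixes $x$
satisfying $c(x)\geq d$. Then $G_0$ is everything and $G_{m+1}$ is
empty. Take the largest $d$ with $\lambda(G_d)=1$. Then all $t_j$
exist. As $n_0$ grows, $\lambda(P)$ increases to
$1-\lambda(G_{d+1})>0$. Choose $\delta$ and $n_0$ with
$\lambda(P)\geq3\delta$ and $\sum_{n\geq n_0}n^{-2}\leq\delta$.

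If $\omega\in P$ has a prefix $x\in T_j(t_j)$, then
$c_{t_j}(x)=c(x)=d$, so the bits of $x$ are final at time $t_j$. Hence
each $\omega\in P\cap K_j$ has a light prefix of length at least
$n_0+j$, and all elements of $Q$ defeat $\rho$. Likewise each
$\omega\in P\setminus K_j$ has no prefix in $T_j(t_j)$, or has a heavy
prefix of length at least $n_0+j$. The union of these events over
$j\geq k$ has measure at most $\eps_k$. Finally
$\lambda(Q)\geq\lambda(P)-\eps_0\geq\delta$.
\end{proof}

It remains to select an element of $Q$ within the means of a concept.

\begin{lemma}[Defeating sequences at the first levels]\label{lemSeq}
\mbox{}
\begin{itemize}
\item[$i)$] Every co-enumerable semimeasure is defeated by a recursive
sequence.
\item[$ii)$] Every semimeasure with a cut that is a Boolean combination
of r.e.\ sets is defeated by a sequence whose set of prefixes is a
difference of r.e.\ sets.
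\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Any $x$ has, for each $n>\ell(x)$, an extension $y$ of length $n$
with $\rho(y)\leq2^{\ell(x)-n}$. So a search for a proper extension
with $\rho(y)<\ell(y)^22^{-\ell(y)}$ terminates. Iterate.

$(ii)$ Set the $l$-th bit of $x$ to $1$ when $(x,\ell(x)^22^{-\ell(x)})$
enters the $l$-th r.e.\ set. Take parameters from Lemma~\ref{lemQ}. The
$K_j$ are uniformly recursive and $P$ is effectively closed. By
compactness, $[x]\cap Q=\emptyset$ is an r.e.\ condition on $x$. Let
$\omega$ be the leftmost element of $Q$. Then $x$ is a prefix of
$\omega$ iff $[x]$ meets $Q$ and $[y]$ misses $Q$ for all $y$ of the
same length to the left of $x$.
\end{proof}

A leftmost sequence was also used against $M$ by Hutter and Muchnik
\cite{HM07}. For the remaining concepts this selection is too
expensive, because one bit of the leftmost element depends on
infinitely many $K_j$. We select by measure instead.

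\begin{lemma}[Defeating sequences in general]\label{lemGen}
Let $\alpha,\B,\Lambda$ be as in Theorem~\ref{thNF} for a concept $D$,
and suppose $\Pg_\alpha\subseteq\B$. Let $C\in\Lambda^*$ be a concept.
For strong $A$, every $\rho\in\M_C^{semi}$ is defeated by a sequence
$\omega$ such that the set of prefixes of $\omega$ and its complement
are both $D$-definable.
\end{lemma}

\begin{proof}
Write $C$ as a Boolean combination of $m$ sets
$\bigcup_s(U_{l,s}\cap Z_{l,s})$, $1\leq l\leq m$, of the form
(\ref{eqSep}). Regard each $z\in\NN$ as a family $(z_x)$ of elements of
$\NN$ indexed by the nonempty strings. If $z_x\in U_{l,s}$, set the
$l$-th bit of $x$ at time $s$ to the truth value of $z_x\in Z_{l,s}$.
The final bits determine whether $z_x\in C$. So every
$\rho\in\M_C^{semi}$ has a schedule of this kind with $A$-recursive
$z$.

Fix parameters, and choose $1\leq k_0\leq k_1\leq\dots$ with
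$\eps_{k_n}\leq\delta4^{-n-1}$. These numbers do not depend on $z$. For
any $z$ define, as long as the required $t_j$ exist,
\begin{equation}\label{eqSel}
 \omega_{n+1}=0\quad:\Longleftrightarrow\quad
 \lambda([\omega_{1:n}0]\cap Q_{k_n})\geq2\delta4^{-n-1}.
\end{equation}
Suppose $z$ comes from $\rho$ and the parameters are those of
Lemma~\ref{lemQ}. We claim that
$\lambda([\omega_{1:n}]\cap Q)\geq\delta4^{-n}$ for all $n$. This holds
for $n=0$. If $\omega_{n+1}=0$, passing from $Q_{k_n}$ to $Q$ in
(\ref{eqSel}) loses at most $\delta4^{-n-1}$. If $\omega_{n+1}=1$, the
discarded half contains less than $2\delta4^{-n-1}$ of the measure of
$Q$. This proves the claim. As $Q$ is closed, $\omega\in Q$, and
$\omega$ defeats $\rho$.

Now let $z$ vary, and fix $x$ of length $n$. Group the $z$ for which
$t_0,\dots,t_{k_n-1}$ exist into {\em cells}. A cell specifies the
maximum $t$ of these times, and which bits of strings of length at most
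$t$ are set at which times up to $t$. It does not specify the values of
the bits. There are countably many cells, and they are disjoint
$\Dg_\alpha$ sets.

On a cell, $K_0,\dots,K_{k_n-1}$ are determined by finitely many
conditions $z_y\in Z_{l,s}$, each of which defines a member of $\B$.
Given these $K_j$, the first $n$ decisions in (\ref{eqSel}) depend on
finitely many conditions $\lambda(K\cap P)\geq r$, with $K$ a fixed
clopen set and $r$ rational. Such a condition fails iff, for some $s$,
the strings $y$ with $n_0\leq\ell(y)\leq s$ and $c_s(y)>d$ cover more
than $\lambda(K)-r$ of $K$. It therefore defines a member of
$\Pg_\alpha\subseteq\B$. Since $\B$ is Boolean, the statement ``$x$ is
a prefix of $\omega$'' agrees on each cell with a member of $\B$, and
so does its negation.

Taking unions over the cells gives $E_x,E'_x\in\Lambda$ such that, for
$z$ in any cell,
\[
 x\mbox{ is a prefix of }\omega\iff z\in E_x\iff z\notin E'_x .
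\]
If $\Lambda\subseteq\Gamma_D$, apply Lemma~\ref{lemTransfer} to these
sets. If $\check\Lambda\subseteq\Gamma_D$, apply it to their
complements. If $\alpha=1$ and $\B=\Gamma_D$, the cells are clopen, so
a strong oracle finds the cell containing $z$ and then applies a
reduction to $D$ of the member of $\B$ belonging to that cell. There
are countably many choices of parameters, strings and cells, so one
$A_0$ serves for all $\rho$.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thDom}
and~\ref{thConv}]
Take $\alpha,\B,\Lambda$ for $D$ from Theorem~\ref{thNF}, and suppose
that (T) fails. Then $\Lambda^*\not\subseteq\Gamma_C$, so
$C\in\Lambda^*$ by (W). Let $A$ be strong and $\rho\in\M_C^{semi}$. If
$\Pg_\alpha\subseteq\B$, Lemma~\ref{lemGen} gives
$\delta_\omega\in\M_D^{msr}$ that $\rho$ neither predicts nor
dominates.

Otherwise $\Lambda=\Sg_\alpha$. Work relative to $J=J_\alpha(A)$. Then
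$\rho$ has a cut that is a Boolean combination of r.e.\ sets. By
Theorem~\ref{thNF}$(ii)$, all $J$-recursive sets are $D$-definable.
\begin{itemize}
\item If $\Sg_\alpha\not\subseteq\Gamma_C$, then $C\in\Pg_\alpha$ by
(W). By Lemma~\ref{lemSeq}$(i)$, $\rho$ is defeated by some $\omega$
with $\delta_\omega\in\M_D^{msr}$.
\item If $D$ lies in neither $\Sg_\alpha$ nor $\Pg_\alpha$, then
$\Gamma_D$ contains both classes by (W). The undominated measure of
Lemma~\ref{lemMeasure} is then two-sided $D$-computable.
\item If $D\notin\Ug_\alpha$, then $\check\Ug_\alpha\subseteq\Gamma_D$
by (W). By Lemma~\ref{lemSeq}$(ii)$, $\rho$ is defeated by some
$\omega$ with $\delta_\omega\in\M_D^{msr}$.
\end{itemize}
If Theorem~\ref{thDom}$(c)$ fails, the first or second item applies. If
the condition of Theorem~\ref{thConv} fails, the first or third item
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thUnique} and of the last claim of
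Theorem~\ref{thConv}]
Condition (T) always fails for $D=C$. This is clear if $\Gamma_C$ is
not Boolean. If it is Boolean, (T) would give
$(C^+)^c\in\Gamma_C\subseteq\Gamma_{C^+}$, which (S) excludes. So the
condition of Theorem~\ref{thConv} becomes
$\Sg_\alpha\subseteq\Gamma_C\subseteq\Ug_\alpha$. Since
$\Sg_\alpha\not\subseteq\Pg_\alpha$, Theorem~\ref{thDom}$(c)$ becomes
$\Gamma_C=\Sg_\alpha$. With Lemmas~\ref{lemTransfer}
and~\ref{lemJump} this proves $(i)$.

For $(ii)$ and $(iii)$, let $\rho$ be a $C$-computable measure or a
two-sided $C$-computable semimeasure. Take the normal form of $C$, so
that $C\in\Lambda^*$. We find a two-sided $C$-computable measure that
$\rho$ does not dominate. If $\Pg_\alpha\subseteq\B$,
Lemma~\ref{lemGen} supplies it. If $\Lambda=\Sg_\alpha$ and $C$ lies in
neither $\Sg_\alpha$ nor $\Pg_\alpha$, the second item above supplies
it. In the remaining case $\rho$ is co-enumerable in $J_\alpha(A)$. For
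a measure this uses
$\rho(x)=1-\sum_{y\neq x,\,\ell(y)=\ell(x)}\rho(y)$. Now
Lemma~\ref{lemSeq}$(i)$ supplies a $J_\alpha(A)$-recursive point mass.
\end{proof}

\section{Conclusions}\label{secConc}

Among pointwise Borel computability concepts, and relative to
sufficiently strong oracles, a universal prior exists only for
enumerability in an iterated jump. Within this family there is thus no
rival to Solomonoff's prior other than its own relativizations. Its
failure to be a probability measure cannot be repaired by changing the
concept. Weakening dominance to convergence with probability 1 enlarges
the admissible concepts only from $\Sg_\alpha$ to those between
$\Sg_\alpha$ and $\Ug_\alpha$, where the same prior still works.

Two questions remain. When (T) fails, Theorem~\ref{thDom} does not say
whether a dominating semimeasure can be replaced by a measure. The
basic case is whether $M$ is dominated by a measure with a cut that is
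a Boolean combination of r.e.\ sets. Second, we have not classified
concepts beyond the Borel sets. Further universal priors are to be
expected there, since $\Pi^1_1$ sets support a theory of prefix
complexity \cite{HN07}.

\end{document}
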